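# A Square-Root Law for Searching the Action Sets of Approximate Linear Programs with Many States

Claude

*Autonomous unpublished manuscript*

We study the approximate linear program of a discounted Markov decision process (MDP) with $m$ states, $d$ basis functions, and arbitrary, possibly uncountable, action sets. Actions can be reached only through a routine that performs the greedy minimization at one state. Cutting plane methods call this routine about $md$ times. We give a randomized population method that solves the program to accuracy $\varepsilon$, over coefficient vectors of norm at most $M$, with $O(m\sqrt d\,L^7)+(dL)^{O(1)}$ calls, where $L=\ln(3mdM/\varepsilon)$. When $m\ge4d$ and $d$ exceeds a constant multiple of $\ln m$, we prove that every randomized algorithm needs $\Omega(m\sqrt{d/\ln m})$ calls in the worst case, and every deterministic algorithm needs $\Omega(m(d/\ln m)^{2/3})$. Thus, when $m$ is a sufficiently large fixed power of $d$, the optimal number of searches per state is $\sqrt d$ up to logarithmic factors, and it cannot be attained without randomization. The upper bound also holds for convex programs with $m$ Lipschitz constraints and a known feasible point.

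Keywords: Markov decision process (MDP), large action spaces, approximate linear programming, random search, oracle complexity.

## 1 Introduction

In many control problems, the expensive part of dynamic programming is the minimization over actions. When the action is a vector of service rates or an allocation of resources, a single greedy step at a single state is an optimization problem of its own. The natural measure of cost is then the number of times an action set has to be searched.

Hu, Fu, Ramezani, and Marcus (2005) designed Evolutionary Random Policy Search (ERPS) for large action spaces. ERPS replaces the given MDP by a sequence of small random sub-problems and recombines a population of solutions to each. Its authors prove convergence without a rate. They leave open how to proceed when the state space is also large and the value function must be approximated.

This paper takes up that setting for the linear programming approach to value function approximation (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). We ask how often, at best, each action set must be searched if the solution is to satisfy all Bellman inequalities to high accuracy. For $d$ basis functions and sufficiently many states, the answer is $\sqrt d$, up to logarithmic factors.

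Several earlier methods apply to this problem. Cutting plane methods (Vaidya 1996, Lee et al. 2015) take about $d$ iterations, and each may have to search every state to find a violated inequality. Clarkson's (1995) sampling algorithm likewise makes about $d$ passes. To our knowledge, this was the best general bound with logarithmic dependence on the accuracy.

Faster methods have required a weaker guarantee or more structure. Constraint sampling (de Farias and Van Roy 2004) satisfies most of the inequalities rather than all of them. The bounds of Carmon et al. (2021) are independent of $d$ but polynomial in $1/\varepsilon$. Dong et al. (2022) improve on cutting planes for sums of functions that each involve few variables. The interior point method of Lee and Sidford (2014) takes about $\sqrt d$ iterations, but needs an explicit finite list of constraints. Nisan (2019) obtains a square-root number of queries per vertex in a related model for bipartite matching.

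Our algorithm, Perturbed Population Search (PPS), also works with random sub-problems and a population. The members of the population solve the current sub-problem for randomly perturbed objectives. Averages of these members serve as test points, and a few searches per state show that almost every state's inequalities hold *with a margin*. A state that fails this test joins the sub-problem, as in Clarkson's algorithm, and never fails again. Its one violation is paid for by the margins it accumulated earlier. We adapt the perturbations so that the center of the population travels only about $d$ margin widths in total. Over $\sqrt d$ iterations, a typical violation is therefore about $\sqrt d$ margin widths, which is what the accumulated margins can absorb.

Several ingredients come from earlier work. Random linear perturbations are the device of Kalai and Vempala (2005). Our bound on the movement of the center adapts the analysis of the Steiner point by Bubeck et al. (2020). The final averaging resembles the in-out method of Ben-Ameur and Neto (2007). The lower bounds combine chains of hidden directions (Nemirovski 1994), distributed over hidden components (Woodworth and Srebro 2016, Carmon et al. 2021), with a version of the "wall" of Bubeck et al. (2019).

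Section 2 gives the problem setting. Section 3 describes PPS, and Section 4 proves its convergence rate. Section 5 contains the lower bounds, and Section 6 lists some open questions.

## 2 Problem Setting

Consider an MDP with a finite state space $X$, admissible action sets $A(x)$, costs $R(x,a)\ge0$, transition probabilities $P_{x,y}(a)$, and discount factor $\alpha\in(0,1)$. The value function is approximated by $\phi(x)\cdot\theta$, where $\phi:X\to\mathbb R^d$, $d\ge2$, and $\|\phi(x)\|_2\le1$. Given a probability distribution $\nu$ on $X$, put
$$c=\sum_x\nu(x)\phi(x),\qquad b(x,a)=\phi(x)-\alpha\sum_yP_{x,y}(a)\phi(y).$$
For a given radius $M\ge1$, the *approximate linear program* is
$$\mathrm{OPT}=\max\{c\cdot\theta:\ \|\theta\|_2\le M,\ \ b(x,a)\cdot\theta\le R(x,a)\ \ \forall x\in X,\ a\in A(x)\}.\tag{1}$$

The state-action pairs are divided into $m$ *cells*, each consisting of one state and some of its actions. The basic case has one cell per state. Allowing more cells covers action sets that can only be searched piece by piece. Define
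$$f_i(\theta)=\max_{(x,a)\in\text{cell }i}\{b(x,a)\cdot\theta-R(x,a)\},\qquad i=1,\dots,m,$$
and assume that the maxima are attained.

A *search* of cell $i$ at $\theta$ returns a maximizing action, that is, a greedy action within the cell. It also returns the action's cost, transition probabilities, and vector $b(x,a)$. An algorithm knows $\phi,\nu,\alpha,M$ and has no other access to the actions. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a vector $\theta$ with
$$\|\theta\|_2\le M,\qquad \max_i f_i(\theta)\le\varepsilon,\qquad c\cdot\theta\ge \mathrm{OPT}-\varepsilon .$$

We use real arithmetic with Gaussian random numbers. We also use the following form of the ellipsoid method (Bubeck 2015, Theorem 2.4). Let a convex body $K$ contain a ball of radius $r_0$ and lie in a known ball of radius $M$. Let $F$ be convex with $|F|\le V$ on $K$. Then a point of $K$ minimizing $F$ to within $\delta\le V$ can be found with $O(d^2\ln(2MV/(r_0\delta)))$ separation and subgradient queries.

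## 3 Perturbed Population Search

For a given level $\ell\in[0,M+1]$, PPS either reports that $\mathrm{OPT}<\ell$ or returns a nearly feasible point with objective value nearly $\ell$ or more. Figure 1 summarizes the algorithm, and the subsections below define its steps.

> **Perturbed Population Search (PPS)**
>
> **Initialization:** Set $I=\{0\}$ and $\Sigma=\Sigma_0:=(M^2d)^{-1}\mathrm{Id}$.
>
> **For $t=1,\dots,T+1$:**
>
> 1. **Sub-problem generation.** Add $r$ independent, uniformly random cells to $I$. If the feasibility test fails, report $\mathrm{OPT}<\ell$ and stop.
> 2. **Adaptation.** Estimate the curvature $q$ from $N$ new leaders. If $\hat q(b)<3$ for some $b$ with $|b|_\Sigma=1$, replace $\Sigma$ by $\Sigma+bb^T/\tau^2$ and return to step 1.
> 3. **Recombination.** Set $\Sigma_t=\Sigma$. Let $\hat z_t$ be the mean of $N$ new leaders, and form the probes.
> 4. **Sweep.** Search every cell at every probe. Cell $i$ *fails* if $f_i>2\varepsilon$ at some probe, and *passes* otherwise. Add all failing cells to $I$.
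>
> **Output** the average $y_T$ defined in (4).

Figure 1: Perturbed Population Search

### 3.1 Initialization

Let $L=\ln(3mdM/\varepsilon)$ and $\tau=\lceil C\sqrt L\rceil$, where $C$ is a large absolute constant. Set
$$W=6d\tau^2,\quad \rho=\frac1{4\tau^3},\quad T=\lceil40\tau^5\sqrt d\rceil,\quad k=\lceil2\log_2(6W\tau)\rceil,\quad N=(d\tau)^{25}.$$
For large $C$ we have
$$\tau\ge24,\qquad k\le\tau^2,\qquad 6We^{-\tau^2/4}\le1.\tag{2}$$
The sample size $r=(dL)^{O(1)}$ is specified in Section 4.

### 3.2 Sub-Problem Generation

Put $f_0(\theta)=\ell-c\cdot\theta$. The current sub-problem has the feasible set
$$K=\{\theta:\ \|\theta\|_2\le M,\ f_i(\theta)\le\varepsilon\ \ \forall i\in I\}.$$

The *feasibility test* minimizes $\max_{i\in I}f_i$ over the ball of radius $M$, to within $\varepsilon/4$. It fails if the value found exceeds $\varepsilon/4$. In that case the minimum is positive, so $\mathrm{OPT}<\ell$. Otherwise the test supplies a point $\theta^\circ$ with $\max_{i\in I}f_i(\theta^\circ)\le\varepsilon/4$. Since every $f_i$ is 2-Lipschitz, $K$ then contains the ball of radius $\varepsilon/8$ centered at $(1-\varepsilon/(8M))\theta^\circ$.

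For $g\in\mathbb R^d$, define
$$h_K(g)=\max_{\theta\in K}\{g\cdot\theta+1-\|\theta\|_2^2/M^2\}.$$
The function $h_K$ is convex and continuously differentiable, and its gradient $\theta_g$ is the unique maximizer. A *leader* is a point $\theta_g$ with $g\sim\mathcal N(0,\Sigma)$, drawn independently each time.

In place of each leader, the algorithm computes a point of $K$ within Euclidean distance $\eta=\varepsilon(d\tau)^{-10}$ of it. This is done by the ellipsoid method, using strong concavity, and involves searches only of the cells in $I$.

The random cells added in step 1 ensure that a leader violates few of the other cells. The following sampling lemma is standard (cf. Gärtner and Welzl 2001, Calafiore and Campi 2005).

**Lemma 1** *Fix $g$ and $I$, and add $r$ independent uniform cells to $I$. The probability that the new set $K$ is nonempty and $f_i(\theta_g)>\varepsilon$, for a further independent uniform cell $i$, is at most $(d+1)/(r+1)$.*

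**Proof:** Draw $r+1$ cells. Call draw $j$ essential if the problem with all the other draws is feasible and its maximizer $\theta^j$ violates draw $j$. By symmetry, it suffices to show that at most $d+1$ draws are essential.

Suppose that $d+2$ are. By Radon's theorem, some point lies in the convex hulls of two disjoint subfamilies of the corresponding $\theta^j$. This point satisfies all $r+1$ draws and the original constraints. By concavity, its objective value is at least that of some $\theta^j$. Uniqueness forces it to equal $\theta^j$, which violates draw $j$. This is a contradiction. ∎

### 3.3 Adaptation

The matrix $\Sigma$ defines the dual norms
$$\|v\|_\Sigma=(v^T\Sigma v)^{1/2},\qquad |b|_\Sigma=(b^T\Sigma^{-1}b)^{1/2}.$$
The *width* and the *center* of the sub-problem are
$$w=E\,h_K(g),\qquad z=E\,\theta_g .$$
For $\theta,\theta'\in K$ we have $w\ge E\max(g\cdot\theta,g\cdot\theta')=\|\theta-\theta'\|_\Sigma/\sqrt{2\pi}$. Hence
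$$\|\theta-\theta'\|_\Sigma\le3w\qquad\forall\,\theta,\theta'\in K.\tag{3}$$

If $|b|_\Sigma=1$, then $\gamma_b=b^T\Sigma^{-1}g$ is standard normal and independent of $g-\gamma_bb$. The *curvature* in direction $b$ is
$$q(b)=E[\gamma_b\;b\cdot\theta_g].$$
It is a quadratic form. Indeed, $q(b)=u^T\Gamma u$ for the Euclidean unit vector $u=\Sigma^{-1/2}b$, where
$$\Gamma=E\big[\Sigma^{1/2}(\theta_g-\theta^\circ)(\Sigma^{-1/2}g)^T\big].$$
The estimate $\hat q$ replaces this expectation by a mean over $N$ leaders. Step 2 therefore requires only linear algebra once the leaders are known.

**Lemma 2** *Suppose that $w\le W$ and $|b|_\Sigma=1$.*

*(a) If $q(b)\le4$, replacing $\Sigma$ by $\Sigma+bb^T/\tau^2$ increases $w$ by at most $5/\tau^2$.*

*(b) If $q(b)\ge2$, then $E|b\cdot(\theta_g-z)|\ge1/\tau$.*

*(c) Replace either $K$ by a nonempty compact convex subset, or $\Sigma$ by a matrix $\Sigma'\succeq\Sigma$. The new width $w'$ is at most $w$ in the first case and at least $w$ in the second. In both cases the new center $z'$ satisfies*
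$$\|z'-z\|_\Sigma\le2\tau|w'-w|+1 .$$

**Proof:** (a) Write $\gamma=\gamma_b$, and let $F(s)=E[h_K(g)\mid\gamma=s]$. This function is convex, with $F'(s)=E[b\cdot\theta_g\mid\gamma=s]$. Put $G(s)=F'(s)-F'(0)$. Then $sG(s)\ge0$ and $E[\gamma G(\gamma)]=q(b)$, and (3) gives $|G|\le3W$.

The update replaces $\gamma$ by $\gamma'=\lambda\gamma$, where $\lambda^2=1+\tau^{-2}$. By convexity,
$$w'-w\le(\lambda-1)E[\gamma F'(\lambda\gamma)]\le\frac1{2\tau^2}E[\gamma'G(\gamma')].$$
On $[-\tau,\tau]$, the density of $\gamma'$ is at most $e^{1/2}<2$ times that of $\gamma$. This interval therefore contributes at most $2q(b)\le8$ to the last expectation. Its complement contributes at most
$$3W\,E[|\gamma'|;\,|\gamma'|>\tau]\le6We^{-\tau^2/4}\le1.$$

(b) By (2) and (3),
$$2\le E[\gamma\;b\cdot(\theta_g-z)]\le\tau E|b\cdot(\theta_g-z)|+3W\,E[|\gamma|;\,|\gamma|>\tau]\le\tau E|b\cdot(\theta_g-z)|+1.$$

(c) In the first case, let $f=h_K-h_{K'}$, where $K'$ is the subset. In the second, let $f(g)=E_\xi h_K(g+\xi)-h_K(g)$, where $\xi\sim\mathcal N(0,\Sigma'-\Sigma)$. We have $f\ge0$ in both cases, by Jensen's inequality in the second. Moreover,
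$$Ef=|w'-w|,\qquad E\nabla f=\pm(z'-z),\qquad\|\nabla f\|_\Sigma\le3W.$$
The Gaussian Poincaré inequality gives $(Ef^2)^{1/2}\le Ef+3W$. For any $u$ with $|u|_\Sigma=1$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$u\cdot E\nabla f=E[\gamma_uf]\le\tau Ef+E[(\gamma_u-\tau)^+f]\le\tau Ef+e^{-\tau^2/4}(Ef+3W).$$
Now apply (2) and maximize over $u$. ∎

### 3.4 Recombination

For each $j=0,\dots,k-1$, the algorithm forms $4\tau^4$ independent *probes*, each the mean of $2^j$ new leaders. There are at most $4\tau^6$ probes, and all of them lie in $K$.

Lemma 2(b) says that the leaders are spread out in every direction, but the spread may be due to rare leaders. A single leader can therefore miss a nearby constraint with high probability. The next lemma shows that one of the averaging sizes detects it.

**Lemma 3** *Let $Y_0$ have mean zero, with $|Y_0|\le3W$ and $\sigma:=E|Y_0|\ge1/\tau$. Let $Y_j$ be the mean of $2^j$ independent copies of $Y_0$. Then $\Pr(Y_j>2\rho)\ge1/(4\tau^2)$ for some $j<k$.*

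**Proof:** We have $E|Y_k|\le3W2^{-k/2}\le\sigma/2$. Hence $E|Y_j|-E|Y_{j+1}|\ge\sigma/(2k)$ for some $j<k$. For independent copies $Y,Y'$ of $Y_j$,
$$E|Y_j|-E|Y_{j+1}|=E\big[\min(|Y|,|Y'|);\,YY'<0\big]=2\int_0^\infty\Pr(Y>s)\Pr(Y<-s)\,ds .$$
Split the integral at $s_0=\sigma/(2k)$. The integrand is at most $1/4$, and $2\int_0^\infty\Pr(Y<-s)\,ds=E|Y|\le\sigma$. Therefore
$$\frac{\sigma}{2k}\le\frac{s_0}2+\sigma\Pr(Y>s_0),$$
so $\Pr(Y>s_0)\ge1/(4k)$. Finally, $k\le\tau^2$ and $s_0\ge2\rho$. ∎

### 3.5 Stopping Rule

After $T+1$ iterations, the algorithm sets $y_0=0$ and computes, for $t=1,\dots,T$,
$$\Delta_t=\max\{1,\|\hat z_{t+1}-\hat z_t\|_{\Sigma_t}\},\qquad\beta_t=\frac{\rho}{\rho+\Delta_t},\qquad y_t=(1-\beta_t)y_{t-1}+\beta_t\hat z_t.\tag{4}$$
A run is aborted if it exceeds the bounds on matrix updates, failing cells, or ellipsoid steps established below. The search bound thus holds for every run.

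## 4 Convergence of PPS

**Theorem 1** *For arbitrary action sets, PPS with bisection on $\ell$ returns an $\varepsilon$-solution of (1) with probability at least $0.9$. It uses*
$$O\big(m\sqrt d\,L^7\big)+(dL)^{O(1)}$$
*searches, and a number of other arithmetic operations polynomial in $m$, $d$, and $L$.*

**Remark 1:** The proof uses only that $\|c\|_2\le1$, that each $f_i$ is convex and 2-Lipschitz with $f_i(0)\le0$, and that a search returns a value and a subgradient. The theorem holds for every convex program of this form.

**Proof:** We first analyze one run, at a fixed level $\ell$.

**Step 1: There are fewer than $d\tau^4$ updates of $\Sigma$.** Let $z_t$ be the true center in step 3 of iteration $t$. Call the estimates *accurate* if $|\hat q(b)-q(b)|\le1$ for all $b$ with $|b|_\Sigma=1$, and $\|\hat z_t-z_t\|_{\Sigma_t}\le\rho$.

Initially $w\le1+M\,E\|g\|_2\le2$. Suppose that all estimates so far have been accurate and that $U\le d\tau^4$ updates have been made. Each update had $q(b)\le4$. By induction, Lemma 2 gives
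$$w\le2+5U/\tau^2\le W.$$
Since $K$ contains a ball of radius $\varepsilon/8$, (3) gives
$$\lambda_{\max}(\Sigma)\le(12W/\varepsilon)^2.\tag{5}$$
Each update multiplies $\det\Sigma$ by $1+\tau^{-2}$. Consequently,
$$\frac U{2\tau^2}\le2d\ln\big(12WM\sqrt d/\varepsilon\big).$$
For large $C$ this is false at $U=d\tau^4$, so that value is never reached.

We now bound the probability of an inaccurate estimate. While $w\le W$, the sample mean for $\Gamma$ has expected squared Frobenius error at most $9W^2d/N$. The sample mean for $z_t$ has expected squared $\Sigma_t$-norm error at most $9W^2/N$. There are $O(d\tau^5)$ estimates. By Chebyshev's inequality, these errors are all at most $1/2$ and $\rho/2$, respectively, except with probability $O(\tau^{-10})$.

Except with a smaller probability, every Gaussian draw also satisfies $\|\Sigma^{-1/2}g\|_2\le\tau\sqrt d$. By (5), the error $\eta$ in the leaders then adds less than $1/2$ and $\rho/2$ to the two errors, and each ellipsoid computation takes $O(d^2L)$ steps. We work on these events from now on.

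**Step 2: The center travels a short distance.** The width increases by at most $W$ in total. It is nonnegative, so it also decreases by at most $2+5d\tau^2\le W$ in total.

Between $z_1$ and $z_{T+1}$ there are at most $d\tau^4$ updates of $\Sigma$. There are at most $d\tau^4+T$ restrictions of $K$, if we count each sweep together with the next execution of step 1. Since $\Sigma$ only increases, Lemma 2(c) yields
$$\sum_{t=1}^T\|z_{t+1}-z_t\|_{\Sigma_t}\le4\tau W+2d\tau^4+T\le3d\tau^4+T.$$
It follows that
$$\sum_{t=1}^T\Delta_t\le3d\tau^4+3T\le200\,d\tau^5.$$
Put $E_t=\prod_{j\le t}(1-\beta_j)$. By the Cauchy–Schwarz inequality,
$$\ln\frac1{E_T}=\sum_{t=1}^T\ln\Big(1+\frac\rho{\Delta_t}\Big)\ge\frac{\rho T^2}{2\sum_t\Delta_t}\ge\tau^2 .$$
In particular,
$$E_T\le\varepsilon/(2Md).\tag{6}$$

**Step 3: A cell that passes has a margin.** Write $|b|_t=|b|_{\Sigma_t}$. For an inequality $b\cdot\theta\le R$ of a cell, define its relaxed slack
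$$s(\theta)=R+3\varepsilon-b\cdot\theta .$$
Condition on the run up to the drawing of the probes in iteration $t$. Suppose that cell $i$ has an inequality with $s(z_t)<2\rho|b|_t$, and fix one such inequality. It has $b\ne0$, because $R\ge0$.

On leaving step 2 of the algorithm, the curvature is at least 2 in every unit direction. By (3) and Lemma 2(b), Lemma 3 applies to $Y_0=b\cdot(\theta_g-z_t)/|b|_t$. With probability at least
$$1-\Big(1-\frac1{4\tau^2}\Big)^{4\tau^4}\ge1-e^{-\tau^2},$$
some probe formed from exact leaders has $s<0$. The computed probe is within $\eta$ of it, so it has $f_i>2\varepsilon$, and cell $i$ fails.

Only one inequality per cell was used. A union bound over the $m$ cells and $T$ iterations therefore suffices, however many actions there are. Except with probability $mTe^{-\tau^2}$,
$$s(\hat z_t)\ge\rho|b|_t\quad\text{for every inequality of every cell that passes in iteration }t\le T.\tag{7}$$

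**Step 4: The output is nearly feasible.** A cell in $I$ always passes, since the probes lie in $K$. Hence each cell fails at most once.

Fix an inequality of some cell. We have $s(y_0)\ge0$, and $|b|_t$ is nonincreasing in $t$. As long as the cell has not failed, (4) and (7) give by induction
$$s(y_t)\ge\rho|b|_t-E_t\rho|b|_0.$$
If it fails in iteration $t\le T$, then it belongs to $I$ in iteration $t+1$. Thus $s(\hat z_{t+1})\ge0$, and so $s(\hat z_t)\ge-\Delta_t|b|_t$. Because $(1-\beta_t)\rho=\beta_t\Delta_t$, we obtain
$$s(y_t)\ge-E_t\rho|b|_0.$$
By (7), this last bound persists in all later iterations.

Now $|b|_0\le2M\sqrt d$, so (6) gives $s(y_T)\ge-\varepsilon$ in all cases. Therefore $f_i(y_T)\le4\varepsilon$ for every cell. Also $\|y_T\|_2\le M$ and
$$c\cdot y_T\ge(1-E_T)(\ell-\varepsilon)\ge\ell-2\varepsilon .$$

**Step 5: Counting the searches.** The sweeps use at most $4\tau^6m(T+1)=O(m\sqrt d\,\tau^{11})$ searches. Choose an integer $B=(dL)^{O(1)}$, independent of $r$, that bounds each of the following:

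- the number of executions of step 1;
- $d+1$ times the number of leaders in one iteration's probes;
- the number of searches of any one cell of $I$ in all the ellipsoid computations.

Set $r=100\tau^2B^3$.

After an execution of step 1, let $V$ be the conditional probability that a new leader has $f_i>\varepsilon$ at a uniformly random cell $i$. Put $V=0$ if $K$ is empty. The matrix $\Sigma$ was fixed before the $r$ cells were drawn, so Lemma 1 gives $EV\le(d+1)/r$, conditionally on the earlier history.

A cell can fail only if $f_i>\varepsilon$ at one of the exact leaders underlying the probes. These leaders use the $K$ and $\Sigma$ of the most recent execution of step 1. Summing over all executions, the expected total number of failures is at most $mB^2/r$. By Markov's inequality there are at most $m/B$ failures, except with probability $1/(100\tau^2)$. Then $I$ contains at most $Br+m/B$ cells, and the ellipsoid computations use at most $B^2r+m$ searches.

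For large $C$, all the exceptional events together have probability at most $1/(10\tau^2)$. Bisection on $[0,M+1]$, starting from the feasible point $0$, reaches an interval of length $\varepsilon$ in $O(L)\le\tau^2$ runs. It produces a $4\varepsilon$-solution. Running the procedure with $\varepsilon/4$ completes the proof. ∎

**Remark 2:** The additive polynomial has a large degree, and we have not optimized it. Theorem 1 improves on cutting plane methods only when $m$ is large compared with $d$, and $d$ is large compared with a power of $L$.

The theorem also applies without approximation to the problems for which ERPS was designed, with few states and a very large action space. Here the cells are pieces of the action space on which the search is exact.

**Corollary 1** *(Small state space) Let an MDP have $n\ge2$ states, costs in $[0,1]$, and $m$ cells. Put $\Lambda=\ln(3mn/((1-\alpha)\varepsilon))$. With probability at least $0.9$, a policy $\pi$ with $\|J^\pi-J^*\|_\infty\le\varepsilon$ can be found with $O(m\sqrt n\,\Lambda^7)+(n\Lambda)^{O(1)}$ searches. Here $J^\pi$ and $J^*$ are the value function of $\pi$ and the optimal value function.*

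**Proof:** Let $H=1/(1-\alpha)$. Take $\phi(x)=e_x$, $\nu$ uniform, and $M=H\sqrt n$, so that $J^*$ is feasible in (1). An $\varepsilon'$-solution $\theta$ satisfies $\theta\le J^*+\varepsilon'H$ at every state, and its mean is at least that of $J^*$ minus $\varepsilon'$. Hence $\|\theta-J^*\|_\infty\le2nH\varepsilon'$.

One more search of each cell gives a greedy policy for $\theta$, whose loss is at most $2H\|\theta-J^*\|_\infty$. Take $\varepsilon'=\varepsilon/(4nH^2)$. ∎

## 5 Lower Bounds

We now show that the factor $\sqrt d$ in Theorem 1 is necessary and that deterministic algorithms cannot achieve it. No limit is placed on computation between searches.

**Theorem 2** *There is an absolute constant $C_1$ with the following property. Let $m\ge4d$ and $d\ge C_1\ln m$. Consider the programs (1) with $m$ states, one cell per state, $\alpha=1/2$, and $M\le\sqrt d$, and let $\varepsilon=d^{-2}$.*

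*(a) A randomized algorithm that finds an $\varepsilon$-solution of each such program with probability at least $1/2$ makes $\Omega\big(m\sqrt{d/\ln m}\big)$ searches in the worst case.*

*(b) A deterministic algorithm that finds an $\varepsilon$-solution of each such program makes $\Omega\big(m(d/\ln m)^{2/3}\big)$ searches in the worst case.*

**Proof:** Put $\kappa=10\sqrt{(\ln m)/d}$, and choose
$$\text{(a)}\ \ D=\lfloor(4\kappa)^{-1}\rfloor,\ \ \omega=\kappa D;\qquad\qquad\text{(b)}\ \ D=\lfloor(4\kappa)^{-4/3}\rfloor,\ \ \omega=\kappa\sqrt D .$$
Let $M=\sqrt D$ and $\delta=4\kappa\omega$. For large $C_1$, both choices satisfy
$$50\le D\le d/2,\qquad D\delta\le1/4,\qquad\kappa M\le1/4.$$
We show that $mD/64$ searches do not suffice.

**Step 1: Encoding inequalities as actions.** Take $2d$ *anchor* states with features $\pm e_1,\dots,\pm e_d$. The other states are *ordinary* and have feature vector $0$. Let $\nu$ be concentrated on the anchor $e_1$, so that $c=e_1$. Each anchor has one action, which costs $d$ and leads to a fixed ordinary state. Its inequality is redundant.

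At an ordinary state, we represent an inequality $u\cdot\theta\le\beta$, with $\|u\|_2\le2$ and $\beta\ge0$, by an action of cost $\beta/(4\sqrt d)$. It moves to the anchor $-\mathrm{sign}(u_j)e_j$ with probability $|u_j|/(2\sqrt d)$, and otherwise to a fixed ordinary state. For this action,
$$b\cdot\theta-R=(u\cdot\theta-\beta)/(4\sqrt d).$$
A search thus returns an inequality with the largest *violation* $u\cdot\theta-\beta$. At an $\varepsilon$-solution, every violation is at most $4\sqrt d\,\varepsilon\le1/(8D)$.

**Step 2: The hidden chain.** Let $v_1=e_1$, and extend it to a uniformly random orthonormal sequence $v_1,\dots,v_D$. Put $p_0=0$ and $p_t=v_1+\dots+v_t$. Independently, choose distinct ordinary states $x_2,\dots,x_D$ uniformly at random. State $x_t$ receives the *link*
$$(v_{t-1}-v_t)\cdot\theta\le\delta .$$
Every ordinary state also receives the null inequality $0\le0$ and a common family of *wall* inequalities, defined in Step 4. Ties are broken in the order null, wall, link.

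The point $p_D$ has norm $M$ and satisfies every link. If it also satisfies the wall, then $\mathrm{OPT}\ge1$. Summing the links shows that every $\varepsilon$-solution then has
$$v_D\cdot\theta\ge1-D\delta-1/8>1/2.\tag{8}$$

**Step 3: A simulated run.** Consider an algorithm making at most $mD/64$ searches. We run it in stages, starting at stage 1. In stage $t$, the vectors $v_1,\dots,v_t$ and the links with indices up to $t$ are *exposed*. A search at $x_{t+1}$ starts stage $t+1$ before it is answered.

Searches at ordinary states are answered using only the null inequality, the state's link if it is exposed, and a provisional wall. The provisional wall depends only on the exposed vectors and the queries so far. For a query answered in stage $t$, or an output made in that stage, let $\theta^\perp$ be its component orthogonal to $v_1,\dots,v_t$.

At the start of stage $t<D$, the state $x_{t+1}$ is uniform among at least $m/4$ states. The conditional probability that the stage ends within $m/8$ searches is therefore at most $1/2$. At most $D/8$ stages can last longer than this. To reach stage $D$, at least three quarters of the preceding $D-1$ stages must be short. By the Azuma–Hoeffding inequality, this has probability at most $e^{-(D-1)/8}<0.01$.

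Given the simulated history, the unexposed vectors form a uniformly random orthonormal sequence in a space of dimension at least $d/2$. A uniform unit vector in dimension $d'$ has inner product greater than $\kappa$ with a fixed unit vector with probability at most $e^{-d'\kappa^2/2}$ (Ball 1997, Lemma 2.2). A union bound over at most $m^3$ events shows that, with probability at least $0.99$, every query and the output satisfy
$$|v_i\cdot\theta^\perp|\le\kappa\|\theta^\perp\|_2\quad(i>t),\qquad(p_D-p_t)\cdot\theta^\perp\le\kappa\sqrt D\,\|\theta^\perp\|_2 .\tag{9}$$

Call the run *good* if (9) holds throughout and stage $D$ is not reached. This has probability at least $0.98$. In a good run, an output of norm at most $M$ has $v_D\cdot\theta\le\kappa M\le1/4$, contrary to (8). It remains to define walls that $p_D$ satisfies and for which every answer in a good run is correct.

Both provisional walls will contain, when $\theta^\perp\ne0$, the inequality with normal $\theta^\perp/\|\theta^\perp\|_2$ and right-hand side $\omega$. The simulated answer therefore has violation at least $\max(0,\|\theta^\perp\|_2-\omega)$.

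An unexposed link at the searched state has index at least $t+2$, so both of its vectors are unexposed. By (9), its violation is at most
$$2\kappa(\|\theta^\perp\|_2-2\omega)<\max(0,\|\theta^\perp\|_2-\omega).$$
Ignoring unexposed links thus changes no answer.

**Step 4: The walls.** For part (a), define
$$\psi_t(u)=\max_{0\le i\le t}\{u\cdot p_i+\kappa(D-i)\},\qquad\|u\|_2=1 .$$
The true wall consists of all the inequalities $u\cdot\theta\le\psi_D(u)$, and $p_D$ satisfies them. The provisional wall in stage $t$ uses $\psi_t$ instead. This is the support function of the convex hull $\mathcal W_t$ of the balls with centers $p_i$ and radii $\kappa(D-i)$, for $0\le i\le t$.

If a query $\theta$ lies in $\mathcal W_t$, then neither wall is violated. Otherwise the most violated provisional inequality has a unique normal $u$, pointing from the projection of $\theta$ on $\mathcal W_t$ toward $\theta$.

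The set $\mathcal W_t$ is invariant under orthogonal maps that fix $v_1,\dots,v_t$. Hence the component of $u$ orthogonal to these vectors is a multiple of $\theta^\perp$. By (9), $u\cdot v_i\le\kappa$ for every $i>t$, and so $\psi_D(u)=\psi_t(u)$. Since $\psi_D\ge\psi_t$ everywhere, this same inequality is also the unique most violated one in the true wall.

Good runs are therefore true runs on an instance whose distribution does not depend on the algorithm. The algorithm succeeds on this random instance with probability at most $0.02$, which proves (a).

For part (b), each query with $\theta^\perp\ne0$ *creates* the inequality with normal $u=\theta^\perp/\|\theta^\perp\|_2$ and right-hand side $\omega$. The provisional wall consists of the inequalities created so far, with ties broken by order of creation. Fix a good run of the deterministic algorithm, and let the true wall consist of all the inequalities created during that run.

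By (9), each of them satisfies $u\cdot p_D=u\cdot(p_D-p_t)\le\omega$. An inequality created after a query $\theta$ has a unit normal orthogonal to all the vectors exposed at that query. Its violation at $\theta$ is thus at most $\|\theta^\perp\|_2-\omega$, so it cannot change the answer. The fixed run is therefore the true run on this instance, and its output is not an $\varepsilon$-solution. ∎

**Corollary 2** *There is an absolute constant $p_0$ such that the following holds for every fixed integer $p\ge p_0$. For $m=d^p$ states, one cell per state, $M\le\sqrt d$, and $\varepsilon=d^{-2}$, the randomized search complexity of (1) is $m\sqrt d$, up to factors polynomial in $\ln d$. The deterministic search complexity is at least $m\,d^{2/3-o(1)}$.*

**Proof:** Here $L=O(\ln d)$, and for large $p_0$ the additive term in Theorem 1 is $O(m)$. Combine Theorems 1 and 2. ∎

## 6 Conclusions and Future Work

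For approximate linear programs with many more states than basis functions, we have determined how often the action sets must be searched, up to logarithmic factors. The answer does not depend on the number of actions or on the discount factor, apart from their effect on the chosen radius and accuracy. It is attained by random sub-problems and recombination within a population, and Theorem 2 shows that randomness is necessary.

Three questions remain. The first is how far the additive polynomial in Theorem 1 can be reduced. With the present parameters PPS is a theoretical algorithm, and we report no experiments. The second concerns the deterministic complexity, for which there is a gap between our lower bound of about $d^{2/3}$ searches per state and the $d$ used by cutting plane methods. Finally, our lower bounds use basis functions that take both signs. They do not show that Corollary 1 is optimal for MDPs solved without approximation, where monotonicity of the Bellman operator may permit fewer searches.
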